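# Local No-Regret Learning Takes the Wrong Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Local no-regret learning (LONR) runs a regret minimizer at each state of a Markov game. We ask what its average policy converges to, and whether that average can be correct while the iterates cycle. For NoSDE games, the main benchmark for LONR, we give an exact answer. With any slowly moving no-regret algorithms, the average overshoots the stationary equilibrium by a weighted variance of the iterates. Its possible limits form a rectangle with the equilibrium at one corner, and multiplicative weights reaches the opposite corner. Weighting each iterate by $1/\det(I-\gamma P_\pi)$ removes the bias, and essentially no other function of the policy does. With this weight, ordinary regret matching solves every NoSDE game at rate $O(\sqrt{\log k/k})$. In arbitrary turn-taking games, the limits of the reweighted play form an explicit polytope.

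## 1 Introduction

Algorithms in the style of counterfactual regret minimization (CFR) [19] rely on averaging. In a zero-sum game their current policy may cycle forever while their average policy approaches equilibrium. Kash, Sullins, and Hofmann [14] brought this approach to Markov games with local no-regret learning (LONR), which gives Q-value estimates to one regret minimizer per state. Their main experiment is on a NoSDE game [18], a general-sum game with no stationary deterministic equilibrium.

However, averaging did not help in that experiment. Of six regret minimizers, two had convergent iterates and found the equilibrium. The other four cycled, and their averages settled on wrong values, all of them too high. This raises a question which does not seem to have been asked. Can the average policy of LONR be right when its iterates do not converge? If not, is there another average which is?

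In this paper we answer both parts for every NoSDE game. Let $p_{t,s}$ be the probability of leaving state $s$ at iteration $t$, and $p^*_s$ its equilibrium value. Our main result is that, whenever regret and average movement vanish,

$$\frac1k\sum_{t<k}p_{t,s}=p^*_s+\frac{\gamma}{k}\sum_{t<k}\frac{(p_{t,s}-p_s^*)^2}{d_t}+o(1),\qquad d_t=\frac{\det(I-\gamma P_{\pi_t})}{1-\gamma}.$$

Errors on the two sides of the equilibrium therefore add up. The average is correct only if the iterates themselves converge, outside a set of iterations of density zero.

The cause is that advantages are proportional to $1/d_t$, so the learners linger where $d_t$ is large. We show that the average with weights $1/d_t$ converges to the equilibrium for all such learners. These weights do not depend on the rewards, and the learners need no modification.

We derive these results from a description of the limits of LONR in arbitrary turn-taking games. We then find the exact limit for multiplicative weights with a small constant step. Standard optimism does not change that limit, while enough extra optimism gives last iterate convergence. To our knowledge these are also the first convergence guarantees for LONR in NoSDE games, which [14] left open.

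## 2 Related work

Zinkevich, Greenwald, and Littman [18] introduced NoSDE games to show that equilibrium Q-values do not determine equilibrium policies. Our weighted average uses the whole trajectory, so it avoids this obstruction. Sayin [16] proves convergence of stochastic fictitious play with turn-based controllers, but to smoothed equilibria of finite-horizon truncations. Stationary equilibria of general turn-taking games are PPAD-hard to compute [9].

The closest general result is that of D'Andrea and Light [8]. They show that statewise no-regret learning with accurate policy evaluation approaches a set of distributions over states and randomized policies, and they prove a converse. Our Lemmas 4.1 and 4.3 are simple synchronous counterparts of their tracking and converse results. Their equilibrium guarantee for the averaged policy is approximate, and is effective when, for example, each player has little influence on transitions. In a NoSDE game one player controls each transition completely. Our reweighting reduces the limit set to a finite-dimensional polytope, which is what allows an exact answer. Kovařík and Lisý [15] construct no-regret learners for which local learning fails in simultaneous-move trees.

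Multiplicative weights is known to approach the boundary in zero-sum matrix games [4], and constant-step gradient descent can have vanishing regret in $2\times2$ games [5]. Fujimoto, Abe, and Ariu [11] show that extra optimism offsets a fixed feedback delay, and [1] gives sharp optimism thresholds for matrix games. Section 5.1 builds on these ideas in a setting where the delay is created by the Q-update and varies with the policy.

Our main algebraic tool comes from Attia and Oliu-Barton [3], who use the multilinearity of $\det(I-\gamma P_\pi)$ and of the numerators in Cramer's rule to compute values of zero-sum stochastic games. We use the same determinant as a weight on iterations.

## 3 Preliminaries

A *turn-taking Markov game* has a finite state set $\mathcal S$, a transition kernel $P$, rewards $r^i$, and a discount $0<\gamma<1$. At state $s$ a single player $i(s)$ chooses from a finite set $\mathcal A_s$. A policy $\pi$ specifies a distribution $\pi(s)$ at every state. It has a transition matrix $P_\pi$, values $V^{i,\pi}$ and $Q^{i,\pi}$, and advantages

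$$A^\pi(s,a)=Q^{i(s),\pi}(s,a)-V^{i(s),\pi}(s).$$

It is a *stationary equilibrium* if no player can improve their value at any state, or equivalently if all advantages are nonpositive. One always exists [10].

We apply the update of [14, Section 4] to each player's rewards. At iteration $t$, the algorithm at $s$ chooses $\pi_t(s)$ and is then shown $Q_t^{i(s)}(s,\cdot)$. From an arbitrary $Q_0$, the estimates follow

$$Q^i_{t+1}(s,a)=r^i(s,a)+\gamma\,\mathbb E_{P,\pi_t}[Q^i_t(s',a')].\tag{1}$$

They are bounded by $\|Q_0\|_\infty+\|r\|_\infty/(1-\gamma)$. The regret and movement of a run are

$$\rho_k=\max_{s,a}\Big[\frac1k\sum_{t<k}\big(Q_t^{i(s)}(s,a)-\pi_t(s)\cdot Q_t^{i(s)}(s,\cdot)\big)\Big]_+,\qquad m_k=\frac1k\sum_{t<k}\|\pi_{t+1}-\pi_t\|.$$

Unmarked norms are Euclidean. Put $\epsilon_k=\rho_k+m_k+1/k$, and call the run *steady* if $\epsilon_k\to0$. An algorithm is steady if its regret and movement vanish against every bounded reward sequence. We do not need the no-absolute-regret property of [14]. Constants in $O(\cdot)$ may depend on the game and on $Q_0$.

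The usual algorithms are steady. The proof is in Appendix A.

**Lemma 3.1.** *Regret matching (RM) [12], RM+ [17], DCFR with $\alpha=3/2,\ \beta=0$ [6], and multiplicative weights (MWU) with step $1/\sqrt t$ are steady. Any run using them has $\epsilon_k=O(\sqrt{\log k/k})$, with a constant depending on the run.*

## 4 Determinant-weighted averaging

We first describe the limits of LONR in any turn-taking game and then specialize to NoSDE games. The starting point is that the estimates track the current policy.

**Lemma 4.1.** $\frac1k\sum_{t<k}\|Q_t^i-Q^{i,\pi_t}\|_\infty=O(m_k+1/k)$.

*Proof.* Let $x_t$ be the summand. Update (1) is a $\gamma$-contraction with fixed point $Q^{i,\pi_t}$, and $Q^{i,\pi}$ is Lipschitz in $\pi$. Hence $x_{t+1}\le\gamma x_t+O(\|\pi_{t+1}-\pi_t\|)$. Sum over $t$. ∎

Regret thus controls the average of $A^{\pi_t}$, which is a rational function of the policy. We now clear its denominator. Define

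$$d(\pi)=\frac{\det(I-\gamma P_\pi)}{1-\gamma},\qquad d_t=d(\pi_t).$$

Let $\pi^\otimes$ be the distribution on deterministic policies $\sigma$ which draws each $\sigma(s)$ independently from $\pi(s)$. Call $F$ *multilinear* if it is affine in each $\pi(s)$ separately, or equivalently if $F(\pi)=\mathbb E_{\sigma\sim\pi^\otimes}F(\sigma)$.

**Lemma 4.2** (after [3]). *The function $d$ is positive, and $d$, $dQ^{i,\pi}(s,a)$, and $dA^\pi(s,a)$ are multilinear.*

*Proof.* The matrix $I-\gamma'P_\pi$ is invertible for all $\gamma'\in[0,\gamma]$, so its determinant is positive by continuity. Row $s$ of the system $(I-\gamma P_\pi)V=r^i_\pi$ depends only on $\pi(s)$, and does so affinely. By Cramer's rule, $d$ and $dV^{i,\pi}(s)$ are multilinear. The remaining functions are fixed linear combinations of these. ∎

The *weighted play* of LONR is

$$\nu_k=\frac{\sum_{t<k}\pi_t^\otimes/d_t}{\sum_{t<k}1/d_t}.$$

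For every multilinear $F$, expanding both expectations gives

$$\frac1k\sum_{t<k}\frac{F(\pi_t)}{d_t}=\frac{\mathbb E_{\nu_k}F}{\mathbb E_{\nu_k}d}.\tag{2}$$

This suggests the following polytope of distributions on deterministic policies:

$$\mathcal C=\{\nu:\ \mathbb E_{\sigma\sim\nu}[d(\sigma)A^\sigma(s,a)]\le0\text{ for all }s,a\}.$$

By Lemma 4.2, $\pi^\otimes\in\mathcal C$ exactly when $\pi$ is a stationary equilibrium. In particular $\mathcal C$ is nonempty. The next lemma, proved in Appendix A, shows that steadiness imposes no further constraints.

**Lemma 4.3.** *Let $\lambda$ be a finitely supported distribution on policies with $\mathbb E_\lambda[\pi^\otimes]\in\mathcal C$. There are steady algorithms for which $\frac1k\sum_{t<k}F(\pi_t)/d_t\to\mathbb E_\lambda F/\mathbb E_\lambda d$ for every function $F$.*

Together these lemmas identify the limits of the weighted play.

**Theorem 4.4.** *In every turn-taking game, $\operatorname{dist}(\nu_k,\mathcal C)=O(\epsilon_k)$. Every point of $\mathcal C$ is the limit of $\nu_k$ for some steady algorithms.*

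*Proof.* By Lemma 4.1, $\frac1k\sum_{t<k}A^{\pi_t}(s,a)\le O(\epsilon_k)$. By (2), $\nu_k$ violates each inequality defining $\mathcal C$ by $O(\epsilon_k)$. Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant times the largest violation. For the converse, apply Lemma 4.3 with $\lambda$ equal to the given point. ∎

### 4.1 NoSDE games

A NoSDE game has two players and two states. At state $s$, player $s$ chooses KEEP, which stays at $s$, or SEND, which moves to the other state. The rewards are arbitrary, except that no deterministic policy is an equilibrium.

We identify a policy with its SEND probabilities $p=(p_1,p_2)$. The eigenvalues of $P_\pi$ are $1$ and $1-p_1-p_2$, so

$$d(p)=1-\gamma+\gamma(p_1+p_2)\in[1-\gamma,1+\gamma].$$

Let $L(x_1,x_2)=(-x_2,x_1)$.

**Lemma 4.5.** *There is a unique stationary equilibrium $p^*$, and it lies in $(0,1)^2$. Write $z=p-p^*$. After possibly renaming the players, there are $\alpha_1,\alpha_2>0$ with*

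$$Q^{s,p}(s,\mathrm{SEND})-Q^{s,p}(s,\mathrm{KEEP})=\alpha_s(Lz)_s/d(p).\tag{3}$$

*The normalized estimates $b_{t,s}=(Q_t^s(s,\mathrm{SEND})-Q_t^s(s,\mathrm{KEEP}))/\alpha_s$ satisfy*

$$b_{t+1}=(1-d_t)b_t+Lz_t\qquad(t\ge1).\tag{4}$$

*Proof.* Consider player 1 and drop the superscript. Write $r(s,p_s)$ for the expected reward and $\Delta=r(1,1)-r(1,0)$. Put $V_t(s)=\pi_t(s)\cdot Q_t(s,\cdot)$ and $D_t=V_t(2)-V_t(1)$. Let $a_t=Q_t(1,\mathrm{SEND})-Q_t(1,\mathrm{KEEP})$. For $t\ge1$, update (1) gives

$$a_t=\Delta+\gamma D_{t-1},\qquad D_t=r(2,p_{t,2})-r(1,p_{t,1})+(1-d_t)D_{t-1}.$$

Eliminating $D$ yields $a_{t+1}=(1-d_t)a_t+f_1(p_{t,2})$, where

$$f_1(p_2)=(1-\gamma+\gamma p_2)\Delta+\gamma\big(r(2,p_2)-r(1,0)\big).\tag{5}$$

Player 2 has a corresponding affine function $f_2(p_1)$. Holding the policy fixed with $Q_t=Q^p$ shows that the left side of (3) is $f_s/d$. Stationary equilibria are therefore the Nash equilibria of the $2\times2$ game in which player $s$ gains $f_s$ by sending.

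Each $f_s$ takes both strict signs. Otherwise a weakly dominant action and a pure best reply would form an equilibrium. If both functions were increasing, (SEND, SEND) would be an equilibrium, and if both were decreasing, (SEND, KEEP) would be. So after renaming, $f_1=-\alpha_1z_2$ and $f_2=\alpha_2z_1$ for an interior point $p^*$, which is the only equilibrium. ∎

The familiar uniqueness argument for correlated equilibria of matching pennies now applies.

**Lemma 4.6.** *In a NoSDE game, $\mathcal C=\{(p^*)^\otimes\}$.*

*Proof.* Let $\sigma\in\{0,1\}^2$ have law $\nu\in\mathcal C$, and put $z=\sigma-p^*$. By (3), the constraints at state 1 are $\mathbb E[\sigma_1z_2]\le0$ and $\mathbb E[(1-\sigma_1)z_2]\ge0$. Since $z_1=(1-p_1^*)\sigma_1-p_1^*(1-\sigma_1)$, we get $\mathbb E[z_1z_2]\le0$, with equality only if both constraints are tight. State 2 similarly gives $\mathbb E[z_1z_2]\ge0$. All four constraints are thus tight, so $\mathbb Ez_1=\mathbb Ez_2=\mathbb E[z_1z_2]=0$. These moments determine $\nu$. ∎

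Let $\overline p_k$ and $\overline Q^i_k$ be the plain averages over $t<k$, and define

$$\widehat p_k=\frac{\sum_{t<k}p_t/d_t}{\sum_{t<k}1/d_t},\qquad p_s^\dagger=p_s^*+\frac{\gamma\,p_s^*(1-p_s^*)}{d(p^*)}.$$

Theorem 4.4 and Lemma 4.6 give our main result.

**Theorem 4.7.** *In every NoSDE game the following hold.*

*(a) On every run, $\widehat p_k=p^*+O(\epsilon_k)$ and $\overline Q^i_k=Q^{i,p^*}+O(\epsilon_k)$.*

*(b) On every run,*

$$\overline p_{k,s}=p_s^*+\frac\gamma k\sum_{t<k}\frac{(p_{t,s}-p_s^*)^2}{d_t}+O(\epsilon_k)=p_s^\dagger-\frac\gamma k\sum_{t<k}\frac{p_{t,s}(1-p_{t,s})}{d_t}+O(\epsilon_k).$$

*Hence on a steady run, $\overline p_k\to p^*$ if and only if $\frac1k\sum_{t<k}\|p_t-p^*\|^2\to0$.*

*(c) Over all choices of steady algorithms, the limit points of $\overline p_k$ form exactly the rectangle $[p_1^*,p_1^\dagger]\times[p_2^*,p_2^\dagger]$.*

*Proof.* We have $\nu_k=(p^*)^\otimes+O(\epsilon_k)$, and $\widehat p_k$ is the mean of $\nu_k$. By (2), every multilinear $F$ satisfies

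$$\frac1k\sum_{t<k}\frac{F(p_t)}{d_t}=\frac{F(p^*)}{d(p^*)}+O(\epsilon_k).\tag{6}$$

Taking $F=dQ^{i,p}(s,a)$ and using Lemma 4.1 completes (a).

Since $d=d(p^*)+\gamma(z_1+z_2)$,

$$z_s=\frac{d(p^*)z_s+\gamma z_1z_2}{d}+\frac{\gamma z_s^2}{d}.$$

The first numerator is multilinear and vanishes at $p^*$, so (6) gives the first identity in (b). The second follows by applying (6) to the affine function $z_s^2+p_s(1-p_s)$.

By (b), all limit points lie in the rectangle. Conversely, fix $\tau\in[0,1]^2$. Let $\lambda$ choose the two coordinates independently. With probability $1-\tau_s$ it sets $p_s=p_s^*$, and otherwise it draws $p_s\in\{0,1\}$ with mean $p_s^*$. Then $\mathbb E_\lambda[p^\otimes]=(p^*)^\otimes$, so Lemma 4.3 and (b) give $\overline p_{k,s}\to p_s^*+\tau_s(p_s^\dagger-p_s^*)$. ∎

The determinant is the only weight with property (a).

**Proposition 4.8.** *Fix a NoSDE game and a function $w:[0,1]^2\to(0,\infty)$. Suppose $\sum_{t<k}w(p_t)p_t/\sum_{t<k}w(p_t)\to p^*$ for all steady algorithms. Then $wd$ is constant on $[0,1]^2\setminus\{p^*\}$.*

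*Proof.* Put $h=wd$. Fix $p$, and let $[p]$ be the point mass at $p$. For small $\tau\ge0$,

$$\lambda=(p^*)^\otimes+\tau\big([p]-p^\otimes\big)$$

is a distribution satisfying the hypothesis of Lemma 4.3, so $\mathbb E_\lambda[hz_s]=0$. Comparing $\tau=0$ with $\tau>0$ gives $h(p)z_s=\mathbb E_{p^\otimes}[hz_s]$. Thus $hz_s$ is multilinear. It vanishes when $z_s=0$, so $hz_1=z_1\ell_1(z_2)$ and $hz_2=z_2\ell_2(z_1)$ for affine $\ell_1,\ell_2$. Since $\ell_1(z_2)=\ell_2(z_1)$ whenever $z_1z_2\ne0$, both equal the same constant. ∎

## 5 Extensions

We consider two extensions. The first finds the point of the rectangle which multiplicative weights selects. The second concerns larger games.

### 5.1 Multiplicative weights with a constant step

Fix a NoSDE game, an interior $p_0$, and $c\ge1$. Both players use a step $\eta\le1$ and count the latest rewards $c$ times:

$$\pi_{t+1}(s,a)\propto\pi_0(s,a)\exp\Big(\eta\sum_{\tau<t}Q^s_\tau(s,a)+\eta c\,Q^s_t(s,a)\Big).$$

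This is MWU for $c=1$ and optimistic MWU (OMWU) for $c=2$. With a constant step these are not steady algorithms, so steadiness of the run has to be proved. Constants may now depend on $c$, but not on $\eta$ unless stated.

Write $\delta_t=p_{t+1}-p_t$ and $e_t=b_{t+1}-b_t$, with $b_{-1}=0$. Let $M_k=1+\sum_{t<k}\|\delta_t\|^2$. Our first lemma holds for any learners. It says that the Q-update acts as a delay of $1/d_t$ iterations.

**Lemma 5.1.** *For $t\ge1$, $\|e_{t+1}\|\le\gamma\|e_t\|+O(\|\delta_t\|)$. Moreover $\sum_{t\le k}\|e_t\|^2=O(M_k)$, and*

$$\sum_{t<k}z_t\cdot b_t=\sum_{t<k}\frac{\delta_t\cdot b_t}{d_t}+O(M_k).$$

*Proof.* Subtracting consecutive instances of (4) gives

$$e_{t+1}=(1-d_t)e_t-(d_{t+1}-d_t)b_{t+1}+L\delta_t.$$

As $|1-d_t|\le\gamma$ and $b_t$ is bounded, this proves the first claim. The triangle inequality in $\ell^2$ then gives the second.

Let $W_t=z_t\cdot b_t$. For $t\ge1$, equation (4) reads $e_t=Lz_t-d_tb_t$. Since $z_t\cdot Lz_t=0$, we get $z_t\cdot e_t=-d_tW_t$, and so $W_t=O(\|e_t\|)$. Also $W_{t+1}-W_t=z_t\cdot e_t+\delta_t\cdot b_{t+1}$. Therefore

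$$W_t=\frac{\delta_t\cdot b_t}{d_t}+\frac{\delta_t\cdot e_t}{d_t}+\frac{W_t-W_{t+1}}{d_t}.$$

The middle terms sum to $O(M_k)$ by Cauchy–Schwarz. Summing by parts, the last terms contribute

$$O(1)+\sum_{2\le t<k}W_t\Big(\frac1{d_t}-\frac1{d_{t-1}}\Big)=O\Big(1+\sum_{2\le t<k}\|e_t\|\|\delta_{t-1}\|\Big)=O(M_k).\qquad∎$$

The logits $u_{t,s}=\ln(p_{t,s}/(1-p_{t,s}))$ satisfy

$$u_{t+1,s}-u_{t,s}=\eta\alpha_s\tilde b_{t,s},\qquad\tilde b_t=b_t+(c-1)e_{t-1}.$$

Each product $\delta_{t,s}\tilde b_{t,s}$ is thus nonnegative. Put $I_t=\delta_t\cdot\tilde b_t$ and $J_k=\sum_{t<k}I_t$. As in [4], we measure distance from equilibrium by relative entropy, here $H(p)=\sum_s\mathrm{KL}(p_s^*\|p_s)/\alpha_s$.

**Lemma 5.2.**
$$H(p_k)-H(p_0)=\eta\sum_{t<k}\Big(\frac32+\frac1{d_t}-c\Big)I_t+O(\eta+\eta^2J_k).$$

The coefficient agrees with the growth rate $m-n+\frac12$ found in [11] for unconstrained matching pennies, with delay $m=1/d_t$ and optimism $n=c-1$.

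*Proof.* As a function of $u_s$, the divergence $\mathrm{KL}(p_s^*\|p_s)$ has derivative $z_s$ and second derivative $p_s(1-p_s)$. The logarithm of the latter is 1-Lipschitz in $u_s$, and each step in $u_s$ is $O(\eta)$. Taylor's theorem and the mean value theorem give

$$H(p_{t+1})-H(p_t)=\eta\,z_t\cdot\tilde b_t+\tfrac\eta2(1+O(\eta))I_t.$$

Summation by parts gives $\sum_{t<k}z_t\cdot e_{t-1}=-\sum_{t<k}\delta_t\cdot b_t+O(1)$. With Lemma 5.1,

$$\sum_{t<k}z_t\cdot\tilde b_t=\sum_{t<k}\Big(\frac1{d_t}-(c-1)\Big)\delta_t\cdot b_t+O(M_k).$$

Replacing $\delta_t\cdot b_t$ by $I_t$ costs $O(\sum_{t<k}\|\delta_t\|\|e_{t-1}\|)=O(M_k)$. Finally, $|\delta_{t,s}|\le\eta\alpha_s|\tilde b_{t,s}|/4$ implies $M_k=O(1+\eta J_k)$. ∎

The sign of this coefficient decides the outcome.

**Theorem 5.3.** *Fix a NoSDE game, $Q_0$, $c\ge1$, and an interior $p_0\ne p^*$. For all sufficiently small $\eta$:*

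*(a) If $c<\frac32+\frac1{1+\gamma}$, then $\overline p_k\to p^\dagger$ and $\widehat p_k\to p^*$. This always includes MWU and OMWU.*

*(b) If $c>\frac32+\frac1{d(p)}$ whenever $H(p)\le H(p_0)$, then $p_t\to p^*$. This always includes $c>\frac32+\frac1{1-\gamma}$.*

*Proof.* We first show that bounded $J_k$ implies $p_t\to p^*$. In that case Lemma 5.2 bounds $H(p_t)$, so the logits are bounded. Then $I_t\to0$ implies $\tilde b_t\to0$. Also $M_k$ is bounded, so $e_t\to0$. Hence $b_t\to0$ and $Lz_t=e_t+d_tb_t\to0$.

For (b), compactness gives $\kappa>0$ such that $\frac32+\frac1d-c\le-2\kappa$ on $\{H\le H(p_0)+\kappa\}$. If $p_0,\dots,p_{k-1}$ lie in this set and $\eta$ is small, Lemma 5.2 gives

$$0\le H(p_k)\le H(p_0)+O(\eta)-\eta\kappa J_k.$$

By induction the iterates never leave the set. Thus $J_k$ is bounded, proving (b).

For (a), the coefficient is at least some $2\kappa>0$ everywhere. For small $\eta$ we get $H(p_k)\ge H(p_0)/2+\eta\kappa J_k$. This excludes $p_t\to p^*$, so $J_k\to\infty$, and hence $\|u_t\|\to\infty$.

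Next we show that play is almost always nearly deterministic. Lemma 5.1 gives $\limsup_t\|e_t\|=O(\eta)$, so $\tilde b_t=Lz_t/d_t+O(\eta)$ for large $t$. Let $\zeta=\min_s\min(p_s^*,1-p_s^*)$. Suppose $\eta$ is small, $t$ is large, and $p_{t,2}$ is within $\zeta/2$ of an endpoint of $[0,1]$. Then $|\tilde b_{t,1}|\ge\zeta/8$, with a sign determined by that endpoint.

Fix $K$ and $N$, and consider a sufficiently late block of $N$ iterations in which $|u_{t,1}|\le K$ at least once. Since $\|u_t\|\to\infty$ and steps are bounded, $p_{t,2}$ is within $\zeta/2$ of the same endpoint throughout the block. So $u_{t,1}$ moves monotonically, by at least $\eta\alpha_1\zeta/8$ per step. It lies in $[-K,K]$ at most $1+16K/(\eta\alpha_1\zeta)$ times in the block. As $N$ is arbitrary, $\{t:|u_{t,1}|\le K\}$ has density zero. The same holds for player 2, and $K$ is arbitrary, so

$$\frac1k\sum_{t<k}p_{t,s}(1-p_{t,s})\to0.\tag{7}$$

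It remains to check steadiness, for which constants may depend on $\eta$ and $p_0$. Since $|\delta_{t,s}|=O(p_{t,s}(1-p_{t,s}))$, equation (7) gives $m_k\to0$. For regret, fix a state and drop its index. Convexity of $\ln(1+e^u)$ gives

$$\max(0,u_k)\le\ln(1+e^{u_0})+\eta\alpha\sum_{t<k}p_{t+1}\tilde b_t.$$

Here $u_k=\eta\alpha\sum_{t<k}b_t+O(1)$. Summing by parts, $\sum_{t<k}p_{t+1}\tilde b_t=\sum_{t<k}p_tb_t+O(1+km_k)$. The cumulative regret is therefore

$$\alpha\Big(\max\Big(0,\sum_{t<k}b_t\Big)-\sum_{t<k}p_tb_t\Big)\le O(1+km_k).$$

The run is steady, and (7) with Theorem 4.7 proves (a). ∎

### 5.2 Beyond NoSDE games

Suppose each decision state has two actions, 0 and 1, and let $p_s$ be the probability of action 1. Put $f_s=d\cdot(Q^{i(s),p}(s,1)-Q^{i(s),p}(s,0))$. Both $f_s$ and $dA^p(s,0)=-p_sf_s$ are multilinear, so $f_s$ does not depend on $p_s$. Thus $\mathcal C$ is the set of correlated equilibria of the normal-form game in which agent $s$ receives $\sigma_sf_s(\sigma)$. Results about normal-form games then transfer to LONR. The following uses the argument of [7] for zero-sum polymatrix games.

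**Corollary 5.4.** *Suppose $f_s(p)=\alpha_s(Bp+h)_s$, with $\alpha_s>0$ and $B$ skew-symmetric. On a steady run, every limit point of $\widehat p_k$ is a stationary equilibrium.*

*Proof.* By Theorem 4.4, a limit point $p$ is the mean of some $\nu\in\mathcal C$. For any policy $p'$, the constraints give $\mathbb E_\nu[(p'-\sigma)\cdot(B\sigma+h)]\le0$. Since $\sigma\cdot B\sigma=p\cdot Bp=0$, this says $(p'-p)\cdot(Bp+h)\le0$, which is the equilibrium condition. ∎

Every $B$ and $h$ arises, for any number $n\ge2$ of players. Let the holder $s$ of a token either end the game ($a=0$) or pass the token to a uniformly random player ($a=1$). The holder receives nothing, and each other player $i$ receives $aB_{is}+h_i/(n-1)$. Then $d=1-\frac\gamma n\sum_sp_s$ and $f=\frac\gamma n(Bp+h)$.

Lemma 4.6 itself does not extend to larger games with a completely mixed equilibrium. Such an equilibrium gives a point of $\mathcal C$ interior to a simplex of dimension $\prod_s|\mathcal A_s|-1$. Isolating that point takes at least $\prod_s|\mathcal A_s|$ inequalities, while the decision states supply only $\sum_s|\mathcal A_s|$. With at least two decision states, this forces exactly two, with two actions each.

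## 6 The experiments revisited

We ran no new experiments, but our results can be compared with those reported in [14]. In their game player 1 earns 1 when KEEP is played at state 1, and 3 when it is played at state 2. Player 2 earns 3 for SEND at state 1, and 1 for KEEP at state 2. All other rewards are zero.

By (5), $f_1=3\gamma-1-4\gamma p_2$ and $f_2=2\gamma p_1-1$. Their equilibrium probability $p_1^*=2/3$ corresponds to $\gamma=3/4$. Then $d(p^*)=17/16$, and the possible limits of the average policy are

$$\Big[\frac23,\frac{14}{17}\Big]\times\Big[\frac5{12},\frac{10}{17}\Big].$$

At the far corner, player 1's value at state 1 is about $2.70$, while always keeping earns $4$.

Theorem 4.7 accounts for three of their observations:

- Every incorrect average lies above $2/3$.
- The learners with incorrect averages are those which cycle.
- The average Q-values of these learners are nevertheless correct.

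The averages with weights $t$ and $t^2$, customary for RM+ and DCFR, obey the same bias formula with those weights. Indeed, the plain average of $z_{t,s}-\gamma z_{t,s}^2/d_t$ tends to zero, so by summation by parts its polynomially weighted averages do too.

They also found that counting the last rewards twice fails, while four or more times succeeds. From the uniform policy, $H(p_0)<0.03$. On $\{H\le H(p_0)\}$, Pinsker's inequality gives $\frac23z_1^2+\frac43z_2^2<0.03$. Hence $|z_1+z_2|<0.26$, so $d>0.86$ and $\frac32+\frac1d<3$. For small steps, Theorem 5.3 therefore settles every integer count. With $c=1$ or $2$ the average tends to $(14/17,10/17)$, and with $c\ge3$ the last iterate tends to $(2/3,5/12)$.

The pseudocode in [14] differs from (1) by one-step shifts in the policies and estimates used. Such shifts leave Lemma 4.1, and hence Theorems 4.4 and 4.7, intact. The thresholds in Theorem 5.3 are specific to (1) and to small steps, so they need not match their implementation exactly.

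## 7 Conclusion

In a NoSDE game, the plain average of a steady run of LONR is correct only when almost all of the iterates already are. The cycling iterates still determine the equilibrium, and weighting them by $1/\det(I-\gamma P_\pi)$ recovers it.

Several questions remain. We have not determined which points of the rectangle RM, RM+, and DCFR select. Our results do not prove convergence of the variant RM++ from [14], which is not no-regret. Finally, on-policy updates weight each learner's regret by its own visit frequency, and we do not know whether a single weight still removes the bias there.

## A Omitted proofs

**Proof of Lemma 3.1.** MWU with step $1/\sqrt t$ has the standard $O(1/\sqrt k)$ regret bound. Its exponents change by $O(1/\sqrt t)$ per iteration, so $m_k=O(1/\sqrt k)$.

For the other algorithms, consider a state with $n$ actions and instantaneous regret vectors $g_t$. Each algorithm keeps a vector $R_t$, with $R_0=0$. It plays proportionally to $\theta_t=[R_t]_+$, and uniformly if $\theta_t=0$. With $\theta'_t=[R_t+g_t]_+$, the update is

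$$R_{t+1}=\mu_t\theta'_t-\mu'[-R_t-g_t]_+.$$

RM has $\mu_t=\mu'=1$. RM+ has $\mu_t=1$ and $\mu'=0$. DCFR has $1-\mu_t=1/((t+1)^{3/2}+1)$ and $\mu'=1/2$.

Since $\theta_t\cdot g_t=0$, we have $\|\theta'_t\|^2\le\|\theta_t\|^2+\|g_t\|^2$, and so $\|\theta'_t\|=O(\sqrt{t+1})$. Summing the coordinatewise inequality $g_t\le R_{t+1}-R_t+(1-\mu_t)\theta_t'$ bounds the cumulative regret by $O(\sqrt k)$.

For movement we use the growth of the regret norm, as in [2]. We have $\theta_t\cdot\theta'_t\ge\theta_t\cdot(R_t+g_t)=\|\theta_t\|^2$, so

$$\|\theta'_t-\theta_t\|^2\le\|\theta'_t\|^2-\|\theta_t\|^2.$$

The policy is constant until $\theta_t$ first becomes nonzero. After that $\theta_t$ stays nonzero, and

$$\|\pi_{t+1}(s)-\pi_t(s)\|_1^2\le\frac{4n\|\theta'_t-\theta_t\|^2}{\|\theta'_t\|^2}\le8n\ln\frac{\|\theta'_t\|}{\|\theta_t\|}.$$

Since $\theta_{t+1}=\mu_t\theta'_t$ and $\sum_t\ln(1/\mu_t)<\infty$, the right side sums to $O(\log k)$. Cauchy–Schwarz gives $m_k=O(\sqrt{\log k/k})$. ∎

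**Proof of Lemma 4.3.** Define a schedule in rounds. In round $j$, play each $\pi$ in the support of $\lambda$ for $\lceil j\lambda(\pi)d(\pi)\rceil$ consecutive iterations. Then $m_k=O(1/\sqrt k)$, and the frequency of $\pi$ tends to $\lambda(\pi)d(\pi)/\mathbb E_\lambda d$. This gives the stated limit.

By Lemma 4.1, the average regret for $(s,a)$ tends to $\mathbb E_\lambda[dA^\pi(s,a)]/\mathbb E_\lambda d$. This is nonpositive by Lemma 4.2 and the hypothesis.

Let the algorithm at each state follow the schedule as long as its rewards are those the schedule generates, and otherwise switch permanently to a fresh copy of MWU with step $1/\sqrt t$. These algorithms are steady, and together they produce the schedule. ∎
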